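# ON ACCELERATED ITERATIVE REGULARIZATION OF QUADRATIC PROGRAMMING PROBLEMS: THE SHARP DAMPING THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nesterov's acceleration of the projected Landweber and iterated Tikhonov methods for solvable, possibly ill-posed, least squares problems in a Hilbert space. The momentum coefficients $\beta_k\in[0,1]$ satisfy $k(1-\beta_k)\to\alpha>0$; the algorithm FISTA has $\alpha=3$. Under finitely many convex quadratic constraints, we prove that the iterates converge in norm whenever $\alpha>2$. No closed range condition, compactness or constraint qualification is assumed. For one ellipsoid $\|Bu\|\le r$, $r>0$, and $\alpha>2$, suitably stopped iterations regularize the problem when both operators and the right-hand side are inexact. The number 2 is sharp. For every momentum sequence with $\alpha<2$, and for some with $\alpha=2$, one constraint with $B$ of rank one can make the iterates unbounded.

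*MSC (2020):* 65J20, 47A52, 90C20, 90C25

*Key words:* quadratic programming, ill-posed problems, iterative regularization, FISTA, strong convergence

## 1 Introduction

Consider a bounded linear operator $A:H\to F$ between real Hilbert spaces, an element $f\in F$, and the problem

$$J(u)=\tfrac12\|Au-f\|^2\to\min,\qquad u\in U. \tag{1.1}$$

Its solution set $U_*$ is assumed nonempty, and $J_*$ is the minimal value. Our principal example of $U$ is the ellipsoid

$$U=\{u\in H:\|Bu\|\le r\},\qquad r>0, \tag{1.2}$$

where $B$ is a bounded operator into a Hilbert space. More generally, we allow

$$U=\{u\in H:\tfrac12\|B_iu\|^2\le q_i(u),\ i=1,\dots,m\}, \tag{1.3}$$

with bounded operators $B_i$ into Hilbert spaces and continuous affine functions $q_i$. This covers finite intersections of ellipsoids, half-spaces and closed affine subspaces.

A minimizing sequence of (1.1) may stay far from $U_*$. Moreover, the data of (1.1), (1.2) are usually available only with errors:

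$$\|A_\eta-A\|\le\eta,\qquad \|B_\sigma-B\|\le\sigma,\qquad \|f_\delta-f\|\le\delta. \tag{1.4}$$

Jaćimović, Krnić and Obradović [13] regularize this problem by a variational inequality built from the regularizing functions of [19]. Their regularization parameter tends to zero more slowly than $\eta+\sigma+\delta^2$.

Without constraints, one can instead repeat a fixed well-conditioned step, accelerate it by momentum, and stop in time [15], [17]. With constraints, the obstacle is that such iterations may converge only weakly, even for exact data (see [10], [12]).

For a general closed convex $U$ and the usual momentum sequences, the following is known in terms of the damping parameter $\alpha$ of (2.3).

- For $\alpha>3$, the iterates converge weakly and $J(u_k)-J_*=o(k^{-2})$ [4], [9].
- For FISTA [7], where $\alpha=3$, weak convergence was proved in [8], [14]. Norm convergence can fail for a quadratic function on a convex cone [11]. It holds when $U$ is an affine subspace [6], which is the result closest to ours.
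- For $\alpha<3$, estimates of the values $J(u_k)$ are given in [1], [3].

Here we determine which values of $\alpha$ guarantee norm convergence on all sets (1.3). They are exactly the values $\alpha>2$ (Theorems 1 and 3). Theorem 1 thus includes FISTA, as well as the range $2<\alpha<3$, where the results just quoted do not give even boundedness of the iterates. For the ellipsoid (1.2) and $\alpha>2$, Theorem 2 gives regularization under the condition of [13], with $n^{-2}$ as the regularization parameter after $n$ steps. It also gives a discrepancy principle when $J_*=0$.

We do not claim that the limit is the solution of minimal norm, and we give no rate in norm. At $\alpha=2$, our divergent example uses a specially chosen momentum sequence. The particular sequence $\beta_k=k/(k+2)$ is not settled.

## 2 Regularization Method

In this section $U$ is any nonempty closed convex set. Let $Q$ be a bounded self-adjoint operator such that

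$$Q\ge0,\qquad Q+A^*A\ge cI\quad\text{for some }c>0. \tag{2.1}$$

Write $[u,v]=\langle Qu,v\rangle$ and $|u|^2=[u,u]$. Let $\mathcal T(y)$ be the unique minimizer of $J(u)+\frac12|u-y|^2$ on $U$. Starting from $u_{-1}=u_0\in U$, define

$$y_k=u_{k-1}+\beta_k(u_{k-1}-u_{k-2}),\qquad u_k=\mathcal T(y_k),\qquad k\ge1, \tag{2.2}$$

where

$$0\le\beta_k\le1,\qquad k(1-\beta_k)\to\alpha\in(0,\infty). \tag{2.3}$$

For $Q=\tau^{-1}I-A^*A$ with $\tau>0$ and $\tau\|A\|^2\le1$, we get the projected Landweber step $\mathcal T(y)=P_U(y-\tau J'(y))$. FISTA, counted from its first iterate, is a special case. For $Q=\tau^{-1}I$ we get the iterated Tikhonov step. The approximation studied in [13] is $\mathcal T(0)$ for $Q=g(A^*A)^{-1}-A^*A$, where $g$ is a regularizing function.

Put $v_k=u_k-u_{k-1}$ and $g_k=y_k-u_k=\beta_kv_{k-1}-v_k$. The optimality condition is

$$Qg_k=J'(u_k)+\nu_k,$$

with $\nu_k$ in the normal cone of $U$ at $u_k$. Hence, for a reference point $z\in U$,

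$$e_k:=[g_k,u_k-z]=J(u_k)-J(z)+\tfrac12\|A(u_k-z)\|^2+\langle\nu_k,u_k-z\rangle, \tag{2.4}$$

and the last term is nonnegative. Take $z=u_{k-1}$ and use $[g_k,v_k]\le\frac12\beta_k^2|v_{k-1}|^2-\frac12|v_k|^2$. This gives

$$J(u_k)+\tfrac12|v_k|^2+\tfrac12\|Av_k\|^2\le J(u_{k-1})+\tfrac12\beta_k^2|v_{k-1}|^2. \tag{2.5}$$

For fixed $z$, let $D_k=\frac12|u_k-z|^2-\frac12|u_{k-1}-z|^2$. Expanding $|y_k-z|^2$ in two ways, we find

$$D_k-\beta_kD_{k-1}=\tfrac12\beta_k(1+\beta_k)|v_{k-1}|^2-\tfrac12|g_k|^2-e_k. \tag{2.6}$$

Finally, let $\pi_{l,k}=\prod_{l<j\le k}\beta_j$. By (2.3), for each $\epsilon>0$, all large $l$ and all $k\ge l$,

$$(l/k)^{\alpha+\epsilon}\le\pi_{l,k}\le(l/k)^{\alpha-\epsilon}. \tag{2.7}$$

The first lemma is a standard energy estimate.

**Lemma 2.1.** *The sequence $W_k=J(u_k)-J_*+\frac12|v_k|^2$ is nonincreasing and tends to zero.*

*Proof.* By (2.5), $W_k$ decreases to some $W\ge0$, and $\sum|v_k|^2/k<\infty$. Thus $\sum_{l\le k}|v_l|^2=o(k)$. For $z\in U_*$ we have $e_l\ge W-\frac12|v_l|^2$. By (2.6) and (2.7), there is $c>0$ such that

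$$D_k\le\sum_{l=1}^k\pi_{l,k}\big(|v_{l-1}|^2+\tfrac12|v_l|^2-W\big)\le o(k)-cWk.$$

If $W>0$, then $D_k\to-\infty$, which contradicts $|u_k-z|^2\ge0$. ∎

Now let $\alpha>2$ and $\theta=1/(\alpha-1)<1$. Following [2], put $t_l=\sum_{k\ge l}\pi_{l,k}$. Then $t_{k-1}=1+\beta_kt_k$, and (2.7) gives

$$t_k/k\to\theta,\qquad t_k-t_{k-1}=(1-\beta_k)t_k-1\to\theta.$$

Define $w_k=u_k+(t_k-1)v_k$ and $h_k=\frac12|u_k-z|^2+(t_k-1)D_k$. Direct calculation shows that

$$\begin{gathered}w_k-w_{k-1}=-t_kg_k,\qquad h_k-h_{k-1}=t_k(D_k-\beta_kD_{k-1}),\\ |w_k-z|^2=2h_k+t_k(t_k-1)|v_k|^2.\end{gathered} \tag{2.8}$$

The next lemma adapts an idea used in [5] to estimate function values: an inequality $e_k\ge\gamma(J(u_k)-J_*)$ lowers the required damping to $1+2/\gamma$.

**Lemma 2.2.** *Let $\alpha>2$, $2\theta<\gamma<2$ and $2\theta/\gamma<\omega<1$. For $z\in U$ and $J_0\in\mathbb R$, put*

$$\Psi_k=J(u_k)-J_0,\qquad M_k=t_{k+1}^2\Psi_k+\tfrac12t_k^2|v_k|^2+\omega h_k.$$

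*There are $c_0>0$ and $k_0$, depending only on $(\beta_k)$, $\gamma$ and $\omega$, such that:*

*(a) $M_k\ge t_{k+1}^2\Psi_k+c_0|u_k-z|^2$;*

*(b) if $k\ge k_0$, $\varepsilon\ge0$ and $0\le\gamma\Psi_k\le e_k+\varepsilon$, then*

$$M_k+c_0k\big(e_k+\varepsilon+|v_{k-1}|^2\big)\le M_{k-1}+t_k\varepsilon.$$

*Proof.* By (2.8),

$$M_k-t_{k+1}^2\Psi_k\ge\tfrac\omega2|w_k-z|^2+\tfrac{1-\omega}2t_k^2|v_k|^2.$$

Since $|u_k-z|\le|w_k-z|+t_k|v_k|$, this proves (a).

Multiply (2.5) by $t_k^2$, and use $\beta_kt_k=t_{k-1}-1$, (2.6) and (2.8). We obtain

$$M_k-M_{k-1}\le(t_{k+1}^2-t_k^2)\Psi_k-\omega t_ke_k-\big(t_{k-1}-\tfrac12-\omega t_k\big)|v_{k-1}|^2.$$

The last bracket is asymptotic to $(1-\omega)\theta k$. Fix $\omega'\in(2\theta/\gamma,\omega)$. Since $t_{k+1}^2-t_k^2\sim2\theta t_k$, the first term on the right is at most $\omega't_k(e_k+\varepsilon)$ for large $k$. This proves (b). ∎

Energy estimates alone cannot give norm convergence, as [11] shows. The finiteness of the number of constraints enters through the following lemma. Its conclusion has the form of the inequalities proved for products of orthogonal projections in [16], [18].

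**Lemma 2.3.** *For every integer $m\ge0$ there is $K_m$ with the following property. Let $d$ be a pseudometric on $\{0,\dots,n\}$. For $1\le j\le n$, let $\mu_j\ge0$ and $\Lambda_j,Y_j\in[0,\infty)^m$. Denote sums over $a<j\le b$ by $\mu(a,b)$ and $\Lambda(a,b)$, and put $E(a,b)=\Lambda(a,b)\cdot Y_b$. Suppose that for all $a<b$,*

$$\begin{gathered}d(b-1,b)^2\le\mu_b,\qquad d(a,b)^2\le6E(a,b)+\mu(a,b),\\ E(a,b)\le6\big(d(a,b)^2+\mu(a,b)\big).\end{gathered} \tag{2.9}$$

*Then $d(0,n)^2\le K_m\,\mu(0,n)$.*

*Proof.* We use induction on $m$, with $K_0=1$. Call $[a,b]$ *$R$-good* if $d(a,b)^2\le R\mu(a,b)$. By the Cauchy–Schwarz inequality, an $R$-good interval followed by an $R'$-good interval forms an $(R+R')$-good interval. A condition on $Y_j$ is said to hold on $[a,b]$ if it holds for $a<j\le b$.

*Step 1.* Fix a coordinate $i$ and $\rho>0$. Suppose that $Y_{ji}\le144m\rho$ on $[a,b]$, and that every subinterval on which $Y_{ji}\le\rho$ is $R$-good. We claim that $[a,b]$ is $\varphi(R)$-good, where

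$$\varphi(R)=R+K_{m-1}\big(1+36\cdot144\,m(R+2)\big).$$

Let $b_1<\dots<b_p$ be all the indices in $(a,b]$ with $Y_{ji}>\rho$, and let $b_0=a$. Each interval $[b_{l-1},b_l]$ is $(R+1)$-good. Hence

$$\rho\,\Lambda(b_{l-1},b_l)_i\le E(b_{l-1},b_l)\le6(R+2)\,\mu(b_{l-1},b_l).$$

On $[a,b_p]$, delete the coordinate $i$ and replace $\mu_j$ by $\mu_j+6\cdot144\,m\rho\Lambda_{ji}$. Conditions (2.9) remain true. By the induction hypothesis and the last display, $[a,b_p]$ is $(\varphi(R)-R)$-good for the original $\mu$. Since $[b_p,b]$ is $R$-good, the claim follows.

*Step 2.* Put $D=d(0,n)$. We may assume that $\mu(0,n)<(D/60)^2$. Let $s$ be the last index with $d(s,n)\ge D/60$. For $s<j\le n$ we then have $|d(0,j)-D|\le D/60$ and $d(s,j)\le D/20$. With $L=\Lambda(0,s)$, conditions (2.9) give

$$D^2/12<L\cdot Y_j=E(0,j)-E(s,j)\le12D^2.$$

Let $I=\{i:L_i>0\}$, and put $\rho_i=D^2/(12mL_i)$ for $i\in I$. On $[s,n]$ we have $Y_{ji}\le144m\rho_i$ for all $i\in I$. Also, for each such $j$, we have $Y_{ji}>\rho_i$ for some $i\in I$.

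For $I'\subseteq I$, consider the subintervals of $[s,n]$ on which $Y_{ji}\le\rho_i$ for all $i\in I'$. If $I'=I$, they are single points and so are $0$-good. Remove the elements of $I$ one at a time, applying Step 1 at each removal. It follows that $[s,n]$ is $\varphi^m(0)$-good, where $\varphi^m$ is the $m$-th iterate. Thus we can take $K_m=3600\,\varphi^m(0)$. ∎

## 3 Algorithm and Convergence

Let $U$ be given by (1.3). A translation preserves this form, so in Lemma 3.1 and the proof of Theorem 1 we assume $0\in U_*$ and take $z=0$.

There we may also assume Slater's condition. Indeed, put $p_i(u)=\frac12\|B_iu\|^2-q_i(u)$. If $p_i$ vanishes on $U$, evaluation at midpoints shows that $B_i$ is constant on $U$, and hence so is $q_i$. Therefore $p_i$ vanishes on the closed span $H_0$ of $U$. All $u_k$ and $y_k$ lie in $H_0$. We restrict $J$ and the form $[\cdot,\cdot]$ to $H_0$ and discard these constraints. Each remaining $p_i$ is negative somewhere on $U$, so averaging gives a point $\bar u$ at which all of them are negative.

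By the Kuhn–Tucker theorem,

$$\nu_k=\sum_i\lambda_{ki}(B_i^*B_iu_k-q_i'),\qquad\lambda_{ki}\ge0,\qquad\lambda_{ki}p_i(u_k)=0.$$

Write $q=(q_i)$, $\lambda_k=(\lambda_{ki})$, $\ell(u)=\langle J'(0),u\rangle$ and $\Phi_k=J(u_k)-J_*$. The functions $\ell$ and $q_i$ are nonnegative on $U$, and

$$\begin{gathered}\Phi_k=\ell(u_k)+\tfrac12\|Au_k\|^2,\qquad e_k=\ell(u_k)+\|Au_k\|^2+\langle\nu_k,u_k\rangle,\\ \langle\nu_k,u_k\rangle=\lambda_k\cdot\big(q(u_k)+q(0)\big).\end{gathered} \tag{3.1}$$

**Lemma 3.1.** *(a) For each $\gamma\in(0,2)$, we have $e_k\ge\gamma\Phi_k$ for all large $k$.*

*(b) For all $k,n\ge1$,*

$$\big|[g_k,u_n]+\lambda_k\cdot q(u_n)\big|\le\tfrac12\lambda_k\cdot q(u_n)+2e_k+\Phi_n.$$

*Proof.* (a) Suppose that $e_k<\gamma\Phi_k$ along a subsequence. By Lemma 2.1, along it $e_k\to0$, $Au_k\to0$ and $Qg_k\to0$. Thus $\nu_k\to-J'(0)$ and $\langle\nu_k,u_k\rangle\to0$. Convexity gives

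$$\sum_i\lambda_{ki}\big(-p_i(\bar u)\big)\le\langle\nu_k,u_k-\bar u\rangle.$$

So the multipliers are bounded, and we may assume $\lambda_k\to\lambda$.

By (3.1), $\lambda\cdot q(0)=0$ and $\lambda_{ki}\|B_iu_k\|^2\to0$. Passing to the limit in the formula for $\nu_k$ gives $J'(0)=\sum_i\lambda_iq_i'$. Hence $\ell(u)=\lambda\cdot q(u)$ for all $u$.

Eventually $\lambda_{ki}\ge(\gamma-1)\lambda_i$ for every $i$. Then (3.1) yields $e_k\ge\gamma\ell(u_k)+\|Au_k\|^2\ge\gamma\Phi_k$, a contradiction.

(b) We have

$$[g_k,u_n]+\lambda_k\cdot q(u_n)=\ell(u_n)+\langle Au_k,Au_n\rangle+\sum_i\lambda_{ki}\big(\langle B_iu_k,B_iu_n\rangle+q_i(0)\big).$$

The sum of the first two terms is at most $\Phi_n+\frac12\|Au_k\|^2$ in absolute value. By feasibility,

$$|\langle B_iu_k,B_iu_n\rangle|\le2\sqrt{q_i(u_k)q_i(u_n)}\le\tfrac12q_i(u_n)+2q_i(u_k).$$

Now apply (3.1). ∎

**Theorem 1.** *Let problem (1.1), (1.3) be solvable, and let (2.1) and (2.3) hold with $\alpha>2$. For every $u_0\in U$, the iterates (2.2) converge in norm to a solution, and $W_k=o(k^{-2})$. In particular, $J(u_k)-J_*=o(k^{-2})$.*

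*Proof.* Apply Lemma 3.1(a) and Lemma 2.2 with $J_0=J_*$ and $\varepsilon=0$. We get $\sum k(e_k+|v_k|^2)<\infty$. Since $\Phi_k\le e_k$, also $\sum kW_k<\infty$. As $W_k$ is monotone, it follows that $W_k=o(k^{-2})$ and that the numbers

$$\mu_j^0=4^jW_{2^{j-1}}+\sum_{2^{j-1}<k\le2^j}ke_k,\qquad j\ge1,$$

have a finite sum. Put

$$X_j=w_{2^j},\qquad d(a,b)=|X_b-X_a|,\qquad \Lambda_j=\sum_{2^{j-1}<k\le2^j}t_k\lambda_k,\qquad Y_j=q(u_{2^j}).$$

Below, $C$ denotes constants independent of the indices. For $2^{j-1}\le k\le2^j$ we have $|v_k|^2\le2W_{2^{j-1}}$ and $t_k\le C2^j$. Hence

$$|u_k-X_j|^2+|X_j-X_{j-1}|^2\le C\mu_j^0. \tag{3.2}$$

By (2.6) and (2.8), also $\big||X_j|^2-|X_{j-1}|^2\big|\le C\mu_j^0$.

For $a<b$ and $n=2^b$, the first identity of (2.8) gives

$$d(a,b)^2=|X_a|^2-|X_b|^2+2[X_b-X_a,X_b-u_n]-2\sum_{2^a<k\le n}t_k[g_k,u_n].$$

By (3.2), the third term is at most $\frac12d(a,b)^2+C\mu_b^0$ in absolute value. To the sum we apply Lemma 3.1(b), noting that $\Phi_n\sum_{k\le n}t_k\le C\mu_b^0$. In the notation of Lemma 2.3, the result is

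$$\big|d(a,b)^2-2E(a,b)\big|\le\tfrac12d(a,b)^2+E(a,b)+C\mu^0(a,b).$$

Thus (2.9) holds when $\mu_j$ is a sufficiently large fixed multiple of $\mu_j^0$. Lemma 2.3, applied to $[a,b]$, gives

$$|X_b-X_a|^2\le K_m\sum_{j>a}\mu_j.$$

By (3.2), $(u_k)$ is a Cauchy sequence for $|\cdot|$. Also $\|Au_k\|^2\le2\Phi_k\to0$. By (2.1), $(u_k)$ converges in norm. Its limit lies in $U$ and has the value $J_*$. ∎

We return to the ellipsoid (1.2), in the original coordinates, and take $u_0=0$. A tilde marks the objects obtained from the data $A_\eta,B_\sigma,f_\delta$ and a self-adjoint operator $Q_\eta\ge0$. We assume that $\|Q_\eta-Q\|\to0$ as $\eta\to0$. This covers $Q_\eta=\tau^{-1}I$, and also $Q_\eta=\tau^{-1}I-A_\eta^*A_\eta$ if $\tau\|A_\eta\|^2\le1$.

**Theorem 2.** *Let problem (1.1), (1.2) be solvable, let (1.4), (2.1) and (2.3) hold with $\alpha>2$, and let $Q_\eta$ be as above. Let $z\in U_*$ be the limit of the exact iterates from $u_0=0$, and let $\eta,\sigma,\delta\to0$.*

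*(a) If $n\to\infty$ and $n^2(\eta+\sigma+\delta^2)\to0$, then $\|\tilde u_n-z\|\to0$.*

*(b) Suppose that $J_*=0$, and fix $b>(\alpha-1)/(\alpha-2)$. Choose $\Delta>0$ so that $\delta\le\Delta\to0$ and $(\eta+\sigma)/\Delta\to0$. Let $n$ be the first index with $\|A_\eta\tilde u_n-f_\delta\|\le b\Delta$. Then $n$ is finite for small errors, $n\Delta\to0$, and $\operatorname{dist}(\tilde u_n,U_*)\to0$.*

*Proof.* The map $u\mapsto u/(1+\sigma\|u\|/r)$ sends each of $U$ and $\tilde U$ into the other. Let $\tilde z$ be the image of $z$. We use it as the reference point for the perturbed iteration.

We first note that

$$\tilde{\mathcal T}(\tilde y)\to\mathcal T(y)\quad\text{when }\tilde y\to y\text{ and the errors tend to zero}. \tag{3.3}$$

Indeed, the functions minimized are uniformly strongly convex and converge uniformly on bounded sets. Their minimizers are bounded because $0$ is feasible. After the above rescaling, they form a minimizing sequence for the exact step, and (3.3) follows.

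Thus $\tilde u_k\to u_k$ for each fixed $k$. Note also that $\mathcal T(z)=z$. By Theorem 1 and (2.8), the exact quantities $M_k$, formed with $z$ and $J_0=J_*$, tend to zero.

(a) Put $\varepsilon=\eta+\sigma+\delta^2$. Let $\lambda\ge0$ be the multiplier at $z$, so that $J'(z)+\lambda B^*Bz=0$ and $\lambda(\|Bz\|-r)=0$. Then

$$J(u)-J_*=P(u)+\tfrac\lambda2\big(r^2-\|Bu\|^2\big),\qquad P(u):=\tfrac12\|A(u-z)\|^2+\tfrac\lambda2\|B(u-z)\|^2.$$

Choose $\kappa\in(0,1)$ so that $\gamma=2(1-\kappa)/(1+\kappa)>2\theta$. The multiplier of the perturbed step satisfies

$$\tilde\lambda_kr^2=\langle Q_\eta\tilde g_k-\tilde J'(\tilde u_k),\tilde u_k\rangle,$$

while $\lambda r^2=-\langle J'(z),z\rangle$. By (3.3), there is $\rho_0>0$ such that, for small errors,

$$\|\tilde y_k-z\|\le3\rho_0\quad\Longrightarrow\quad\|\tilde u_k-z\|\le1\ \text{ and }\ \tilde\lambda_k\ge(1-\kappa)\lambda.$$

Consider such a step and write $u=\tilde u_k$. If $\lambda>0$, then $\|B_\sigma u\|=r$. So in all cases $\lambda(r^2-\|Bu\|^2)=O(\sigma)$, and

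$$\tilde J(u)-\tilde J(\tilde z)=P(u)-\langle f_\delta-f,A(u-z)\rangle+O(\eta+\sigma).$$

The scalar product is at most $\kappa P(u)+\delta^2/(2\kappa)$ in absolute value. For a suitable constant $C_1$, the quantity $\tilde\Psi_k=\tilde J(u)-\tilde J(\tilde z)+C_1\varepsilon$ therefore satisfies

$$(1-\kappa)P(u)\le\tilde\Psi_k\le(1+\kappa)P(u)+2C_1\varepsilon.$$

Moreover, $\langle\tilde\nu_k,u-\tilde z\rangle\ge\frac12\tilde\lambda_k\|B_\sigma(u-\tilde z)\|^2$. So (2.4) gives $\tilde e_k\ge2(1-\kappa)P(u)-O(\varepsilon)$, and hence

$$0\le\gamma\tilde\Psi_k\le\tilde e_k+C_2\varepsilon.$$

For such steps with $k\ge k_0$, Lemma 2.2 and (2.1) yield

$$\tilde M_k\le\tilde M_{k-1}+C_2t_k\varepsilon,\qquad\|\tilde u_k-z\|^2\le C_3\tilde M_k+o(1), \tag{3.4}$$

uniformly in $k$.

Given $\rho\in(0,\rho_0)$, fix $k_1\ge k_0$ such that $C_3M_{k_1}<\rho^2$ and both $u_{k_1-1}$ and $u_{k_1}$ lie in the open $\rho$-ball about $z$. For small errors, the two perturbed iterates also lie in this ball, and $\tilde M_{k_1}=M_{k_1}+o(1)$.

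Let $k_1<k\le n$, and suppose that $\tilde u_{k_1-1},\dots,\tilde u_{k-1}$ lie in the ball. Then (3.4) applies to all steps from $k_1+1$ to $k$. Hence, for small errors,

$$\|\tilde u_k-z\|^2\le C_3M_{k_1}+O(n^2\varepsilon)+o(1)<\rho^2.$$

By induction $\|\tilde u_n-z\|<\rho$, which proves (a).

(b) The condition on $b$ means that $1-1/b>\theta$. Choose $\gamma\in(2\theta,2-2/b)$ and take $\tilde\Psi_k=\tilde J(\tilde u_k)$. Put $R_k=A_\eta\tilde u_k-f_\delta$ and $R=A_\eta\tilde z-f_\delta$. Then $\|R\|\le(1+o(1))\Delta$. For small errors and $1\le k<n$,

$$\tilde e_k\ge\langle R_k,R_k-R\rangle\ge\gamma\tilde\Psi_k.$$

Fix $k_1\ge k_0$. For $k_1\le k<n$, Lemma 2.2 gives

$$\tfrac12t_{k+1}^2\|R_k\|^2+c_0\langle Q_\eta(\tilde u_k-\tilde z),\tilde u_k-\tilde z\rangle\le\tilde M_{k_1}=M_{k_1}+o(1). \tag{3.5}$$

Since $\|R_k\|>b\Delta$, the index $n$ is finite. Since $M_{k_1}$ can be made arbitrarily small, $n\Delta\to0$.

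By passing to subsequences, it suffices to treat two cases. If $n$ is constant, then $\tilde u_n\to u_n$ and $Au_n=f$, so $u_n\in U_*$. If $n\to\infty$, then (3.5) and (2.1) give $\tilde u_{n-1}\to z$ and $\tilde u_{n-2}\to z$. By (3.3), $\tilde u_n\to z$. ∎

## 4 Sharpness of the Condition $\alpha>2$

In this section $\|A\|\le1$ and $Q=I-\chi A^*A$. Here $\chi=1$ gives the projected Landweber step and $\chi=0$ the iterated Tikhonov step.

Without constraints, the iterates converge in norm for every $\alpha>0$. This follows from the spectral theorem and the one-dimensional case of Lemma 2.1 (compare [15]). A constraint, however, lets a rapidly oscillating component push a slow one. We first establish this effect for a differential equation in the plane. Write $t_-=\max(-t,0)$ and

$$V(x)=\tfrac12x_1^2+\tfrac12\kappa^2x_2^2+\tfrac K2(x_1+\kappa x_2)_-^2.$$

**Lemma 4.1.** *Let $0<\alpha<2$, $0<K\le1$ and $M>0$. There are $\kappa\in(0,1)$ and $T>0$ such that every continuous solution of*

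$$x(t)=(1,0)-\int_0^t\!\!\int_0^\tau(\rho/\tau)^\alpha\,V'(x(\rho))\,d\rho\,d\tau,\qquad0\le t\le T, \tag{4.1}$$

*satisfies $\|x(T)\|>M$.*

*Proof.* We take $T=\epsilon/\kappa\ge1$, choosing first $\epsilon$ and then $\kappa$ small. The constants below depend only on $\alpha$ and $K$.

We have $\ddot x+\frac\alpha t\dot x+V'(x)=0$ and $\dot x(0)=0$. Hence $\frac12\|\dot x\|^2+V(x)\le\frac12$, and in particular $x_1(\frac12)\ge\frac12$. Since $V'$ is positively homogeneous, $Z=t^{\alpha/2}x$ satisfies

$$\ddot Z+V'(Z)+\gamma t^{-2}Z=0,\qquad\gamma=\tfrac\alpha2\big(1-\tfrac\alpha2\big)\in\big(0,\tfrac14\big].$$

The energy $\frac12\|\dot Z\|^2+V(Z)+\frac12\gamma t^{-2}\|Z\|^2$ is nonincreasing, so $V(Z)\le C$ for $t\ge\frac12$. For $t\le\frac12$ this bound follows from $V(x)\le\frac12$. Therefore $|\partial_2V(x)|\le C\kappa t^{-\alpha/2}$, and (4.1) gives

$$|\dot Z_2|\le C\kappa t,\qquad|\kappa Z_2|\le C\kappa^2t^2\le C\epsilon^2. \tag{4.2}$$

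Put $N=K(Z_1+\kappa Z_2)_-$. Then $0\le N\le C$ and $\ddot Z_1+(1+\gamma t^{-2})Z_1=N$. The function

$$\mathcal E=\tfrac12\dot Z_1^2+\tfrac12(1+\gamma t^{-2})Z_1^2+\tfrac K2(Z_1+\kappa Z_2)_-^2$$

satisfies $\mathcal E(\frac12)\ge\frac1{32}$ and

$$\dot{\mathcal E}=-\gamma t^{-3}Z_1^2-\kappa N\dot Z_2\ge-2\gamma t^{-3}\mathcal E-C\kappa^2t.$$

Thus $\mathcal E\ge\frac1{32e}-C\epsilon^2$ on $[\frac12,T]$. For small $\epsilon$, it follows from (4.2) that $Z_1^2+\dot Z_1^2\ge c^2$ there, with $c>0$.

Let $[t,t+2\pi]\subseteq[\frac12,T]$, and let $I$ be the integral of $N$ over this interval. Let $\zeta$ solve $\ddot\zeta+\zeta=0$ with the same value and derivative at $t$ as $Z_1$. By variation of constants, $|Z_1-\zeta|\le I+Ct^{-2}$ on the interval. The integral of $\zeta_-$ over a period is at least $2c$, so

$$I\ge K\big(2c-2\pi I-Ct^{-2}-C\epsilon^2\big).$$

Hence $I\ge c_1>0$, provided $\epsilon$ is small and $t$ exceeds a fixed constant.

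Finally, (4.1) gives

$$\dot x_2(t)=\kappa t^{-\alpha}\int_0^t\rho^{\alpha/2}(N-\kappa Z_2)\,d\rho.$$

Using $N\ge0$, the bound $I\ge c_1$ and (4.2), we obtain for large $T$

$$x_2(T)\ge(c_2-C\epsilon^2)\,\kappa T^{2-\alpha/2}=(c_2-C\epsilon^2)\,\epsilon\,T^{1-\alpha/2},$$

with $c_2>0$. Fix a small $\epsilon$ for which the bracket is positive, and let $\kappa\to0$. ∎

By a *model* we mean a triple $(S,a,x_0)$ in a finite-dimensional Euclidean space, where $S$ is diagonal, $0<S\le I$, $a\ne0$ and $\langle a,x_0\rangle\ge0$. Its iterates $x_k$ are given by (2.2) for the function $\frac12\langle Sx,x\rangle$ on the half-space $\langle a,x\rangle\ge0$, with $Q=I-\chi S$.

**Lemma 4.2.** *Let (2.3) hold with $\alpha<2$. Let $(S,a,x_0)$ be a model, $c=\langle S^{-1}a,a\rangle$, $0<K\le1$ and $M>0$. There are $\kappa\in(0,1)$ and $T>0$ such that, for all small $s>0$, the model*

$$\hat S=S\oplus\operatorname{diag}(s^2,\kappa^2s^2),\qquad \hat a=\big(a,\;s\sqrt{Kc}\,(1,\kappa)\big),\qquad \hat x_0=(x_0,K,0)$$

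*satisfies $\|\hat x_n\|>M$ for $n=\lceil T/s\rceil$.*

*Proof.* Take $\kappa$ and $T$ from Lemma 4.1, with $M/K$ in place of $M$. Constants below do not depend on $s$ or $k$. Write $\hat x_k=(\xi_k,z_k)$ with $z_k\in\mathbb R^2$, and put

$$p_k=\frac{z_k-z_{k-1}}s,\qquad d_k=\|\xi_k-\xi_{k-1}\|+\|\xi_{k-1}-\xi_{k-2}\|,\qquad R=\max_{0\le k\le n}\big(\|z_k\|+\|p_k\|\big).$$

Note that $R\ge K$. The optimality conditions are

$$Qg_k=\hat S\hat x_k-\lambda_k\hat a,\qquad\lambda_k\ge0,\qquad\langle\hat a,\hat x_k\rangle\ge0,\qquad\lambda_k\langle\hat a,\hat x_k\rangle=0.$$

The first block of the equation gives $\xi_k=\lambda_kS^{-1}a+O(d_k)$. Hence

$$\langle\hat a,\hat x_k\rangle=c\lambda_k+s\sqrt{Kc}\,(z_{k1}+\kappa z_{k2})+O(d_k).$$

By complementarity,

$$\lambda_k=s\sqrt{K/c}\,(z_{k1}+\kappa z_{k2})_-+O(d_k).$$

The second block now reads $p_k=\beta_kp_{k-1}-s(I+O(s^2))V'(z_k)+O(d_k)$. Therefore

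$$p_k=-s\sum_{l=1}^k\pi_{l,k}\big(I+O(s^2)\big)V'(z_l)+O\Big(\sum_{l=1}^k\pi_{l,k}d_l\Big). \tag{4.3}$$

We estimate the last sum. For $1\le k\le n$, the formulas for $\xi_k$ and $\lambda_k$ give $W_k\le C(d_k^2+s^2R^2)$. Since $S$ is positive definite, (2.5) gives $d_k^2\le C(W_{k-2}-W_k)$, where $W_{-1}=W_0$. Together these imply, for some fixed $\vartheta\in(0,1)$,

$$W_k\le C(\vartheta^{2k}+s^2R^2).$$

Let $k_*=\lceil s^{-1/2}\rceil$. For $l\le k_*$ we use $d_l\le C(\vartheta^l+sR)$. For the other indices, the Cauchy–Schwarz inequality gives

$$\sum_{k_*<l\le n}d_l\le C\sqrt{nW_{k_*-1}}\le C\sqrt s\,R.$$

Consequently,

$$\sum_{l=1}^k\pi_{l,k}d_l\le C\sum_{l=1}^k\pi_{l,k}\vartheta^l+C\sqrt s\,R,\qquad k\le n. \tag{4.4}$$

By (4.3) and (4.4),

$$\|z_k\|+\|p_k\|\le C(1+\sqrt s\,R)+Cs\sum_{l=1}^k\big(\|z_l\|+\|p_l\|\big).$$

The discrete Gronwall inequality yields $R\le C(1+\sqrt s\,R)$. So $R\le C$ for small $s$.

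The piecewise linear functions with values $z_k$ at the times $ks$ are thus uniformly bounded and uniformly Lipschitz on $[0,T]$. Let $z$ be a uniform limit along a sequence $s\to0$. If $ks\to\tau>0$, the right side of (4.4) tends to zero. By (2.7) and (4.3),

$$p_k\to-\int_0^\tau(\rho/\tau)^\alpha V'(z(\rho))\,d\rho.$$

By dominated convergence and homogeneity, $z/K$ solves (4.1). So $\|z(T)\|>M$ for every such limit, and the Arzelà–Ascoli theorem completes the proof. ∎

**Theorem 3.** *Fix $\chi\in\{0,1\}$ and use $Q=I-\chi A^*A$ in (2.2).*

*(a) Let $(\beta_k)$ satisfy (2.3) with $\alpha<2$. There are a compact injective operator $A$ on $\ell^2$ with $\|A\|=1$, an operator $B$ of rank one, $r>0$ and $f\in A(U)$ such that the iterates for (1.1), (1.2), started at $u_0=0$, are unbounded.*

*(b) The same conclusion holds for some sequence satisfying (2.3) with $\alpha=2$.*

*Proof.* (a) One step of the method on a half-space depends continuously on $(S,a,y)$ for $0\le S\le I$ and $a\ne0$, because $Q+S\ge I$. In Lemma 4.2, for each fixed $k$, the first block of $\hat x_k$ therefore tends to $x_k$ as $s\to0$.

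Start with the one-dimensional model $(1,1,1)$. At stage $j\ge1$, apply Lemma 4.2 with $K=10^{-j}$ and $M=j$, and call the resulting index $n_j$. Choose $s\le2^{-j}$ so small that $n_j>n_{j-1}$ (with $n_0=0$) and the earlier strict inequalities are preserved. The $j$-th model then satisfies $\|x_{n_i}\|>i$ for all $1\le i\le j$.

Stage $j$ multiplies $\langle S^{-1}a,a\rangle$ by $1+2\cdot10^{-j}$ and increases $\langle a,x_0\rangle$. Extended by zeros, the models converge in norm to a triple $(S,a,x_0)$ in $\ell^2$. Here $S$ is compact and injective, $\|S\|=1$, and

$$\|S^{-1/2}a\|^2<2,\qquad\|x_0\|^2<2,\qquad r:=\langle a,x_0\rangle\ge1.$$

By continuity, its iterates satisfy $\|x_{n_i}\|\ge i$ for all $i$. By (2.5), $\langle Sx_k,x_k\rangle\le\langle Sx_0,x_0\rangle<2$. Hence $0\le\langle a,x_k\rangle\le2r$, and adding the constraint $\langle a,x\rangle\le2r$ changes none of the iterates.

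Now put $u=x-x_0$, $A=S^{1/2}$, $f=-Ax_0$ and $Bu=\langle a,u\rangle$. The two constraints become $\|Bu\|\le r$. The unique solution is $u_*=-x_0$, it satisfies $Au_*=f$, and the iterates $u_k=x_k-x_0$ are unbounded.

(b) At stage $j$, keep $\beta_k$ for $k\le n_{j-1}$ and set $\beta_k=k/(k+2-1/j)$ for $k>n_{j-1}$. This does not affect the earlier inequalities, and Lemma 4.2 applies with $\alpha=2-1/j$. The final sequence satisfies $k(1-\beta_k)\to2$, and the rest of the proof is unchanged. ∎
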